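# Lower Bounds on the Size of Backup Plan Constrained Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article asks whether backup plan constrained model predictive control (MPC), which uses $N+mN(N-1)/2$ input vectors for horizon $N$ and $m$ alternative missions, can be replaced by a smaller optimization problem. We prove two worst-case lower bounds.

First, we construct a linear plant with 17 states, polytopic constraints, quadratic costs, and one alternative destination at distance proportional to $N$, whose control law has at least $2^{N(N-1)/2}$ affine pieces. Every polynomial program of bounded degree that reproduces the sign of one exponentially small input component has size $\Omega(N^2)$, even if it is nonconvex or has binary variables.

Second, we consider linear and convex quadratic programs that approximate the cost of every primary plan within a factor $1+\varepsilon$. For any fixed $\delta>0$, large $N$, and $\varepsilon\le\ln^{-9}(mN)$, there is a linear plant of dimension $O((m+N)^\delta)$ with piecewise affine costs for which such programs need size $\min(mN^2,N/\varepsilon)$, up to logarithmic factors.

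The first bound is tight up to a constant. The second is tight up to the plant dimension and logarithmic factors when $m=1$ or $\varepsilon\le 1/(mN)$.

## I. Introduction

An aircraft that loses thrust does not choose the moment at which this happens. A planner that must be ready at every moment therefore needs a diversion from every point of its route. Tao et al. [1], extending [2], call this readiness *backup plan safety* and build it into MPC. Their feasibility maximization problem attaches a branch of virtual inputs to every abort time and every alternative mission. They note that the computation grows like $N^2$, and they use a GPU to cope with it.

Most of these inputs look redundant. The branches of one mission solve similar problems from neighboring states, and none is longer than $N$. In the unconstrained linear-quadratic case with common cost matrices, all of them can be deleted (Section VI). It is natural to ask whether some reformulation removes the quadratic growth in general.

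Related tree structures occur in contingency MPC [3] and abort-safe rendezvous [4]. Recent solvers accelerate the linear algebra on such trees [5, 6], but they take the tree as given. We know of no earlier lower bound for the backup plan problem that is superlinear in $N$.

Explicit MPC theory gives at most one affine piece per active set [7], hence $2^{O(N)}$ pieces for a single horizon. Exponential behavior of parametric programs is classical [8]. Repeated folding appears in [9–11], and counting oscillations is the method of [10]. Prescribed piecewise affine maps have been embedded in optimization problems [12] and in horizon-one MPC [13].

Extension complexity bounds the size of linear reformulations through nonnegative factorizations [14], also approximately [15]. Polytopes of small dimension can have nearly maximal extension complexity [16]. Lower bounds for several copies of a polytope add up for pyramids [17] but not in general; see [18], which credits the first counterexample to Shitov.

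In this paper, we show that the formulation of [1] is essentially optimal in the worst case, in two senses.

- **Control law (Theorems 1 and 2).** The primary trajectory can connect the parallel branches *in series*, so that every virtual input doubles the number of pieces of the law. This gives an $\Omega(N^2)$ bound for bounded-degree polynomial programs that reproduce the law, in fixed dimension and with quadratic costs.
- **Approximate cost (Theorems 3 and 4).** For one alternative mission, representing the cost of every primary plan to relative accuracy $\varepsilon\le\ln^{-9}N$ by a convex quadratic program takes worst-case size $N\min(N,1/\varepsilon)$, up to the plant dimension and logarithms. Here the costs are piecewise affine and the dimension is an arbitrarily small power of $N$. The key step is a direct-sum lemma that tolerates errors much larger than the contribution of a single branch.

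Section II states the problem. Sections III and IV prove the lower bounds, and Section V gives the matching upper bound. Section VI contains two examples.

## II. Backup Plan Problem Formulation

### A. Multi-horizon Inputs and Cost

Consider $x_{k+1}=f(x_k,u_k)$ with compact constraint sets $\mathbb X,\mathbb U$ and destinations $p^0=0,p^1,\dots,p^m$. The cost of $N$ inputs $\mathbf V$ for mission $i$ is
$$J^i(x_0,\mathbf V)=\sum_{j=0}^{N-1}L^i(x_j,u_j)+F^i(x_N).$$
The primary plan $\mathbf U^0$ has $N$ inputs. For $1\le i\le m$ and $1\le k\le N-1$, the backup path $\mathbf U^i_k$ shares its first $k$ inputs with $\mathbf U^0$ and continues with $N-k$ virtual inputs, called its *branch*. Each alternative thus has
$$D=N(N-1)/2$$
virtual inputs. For weights $\alpha^i\ge0$ summing to one, the problem of [1] is
$$\min_{\mathbf U}\ \mathcal J(\mathbf U)=\alpha^0J^0(x_0,\mathbf U^0)+\sum_{i=1}^m\frac{\alpha^i}{N-1}\sum_{k=1}^{N-1}J^i(x_0,\mathbf U^i_k),\tag{1}$$
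subject to the constraints along all paths. The *control law* maps $x_0$ to the first optimal input.

### B. Standing Assumptions

Our examples satisfy the following conditions, which imply Assumptions 1 and 2 of [1]. We do not use the stability results of that paper.

**Assumption 1.** Each $p^i$ is a zero-input equilibrium in the interior of $\mathbb X$. The costs are continuous and $L^i(p^i,0)=0$. For some class-$\mathcal K$ functions $\sigma_1,\sigma_2$, we have $L^i,F^i\ge\sigma_1(\|x-p^i\|)$ and $F^i\le\sigma_2(\|x-p^i\|)$.

**Assumption 2.** Some linear feedback satisfies $Kx\in\mathbb U$, $f(x,Kx)\in\mathbb X$, and $L^0(x,Kx)+F^0(f(x,Kx))<F^0(x)$ for all $x\in\mathbb X\setminus\{0\}$.

### C. Reformulations and Their Size

A *polynomial program* of degree $\Delta$ minimizes $P_0(x_0,\zeta)$ over a real vector $\zeta$, subject to constraints $P_j(x_0,\zeta)\ge0$ or $P_j(x_0,\zeta)=0$. All polynomials have degree at most $\Delta$ and arbitrary real coefficients. The size of the program is its number of variables plus constraints.

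For approximation, fix $x_0$ and the weights. Let $G(\mathbf U^0)$ be the minimum of (1) over the virtual inputs, with $G=+\infty$ for infeasible primary plans. An *$\varepsilon$-formulation* consists of a polyhedron $\mathcal P$ and a convex quadratic or affine function $Q$ such that
$$G(\mathbf U^0)\le \hat G(\mathbf U^0):=\inf\{Q(\mathbf U^0,\zeta):(\mathbf U^0,\zeta)\in\mathcal P\}\le(1+\varepsilon)G(\mathbf U^0)\quad\text{for all }\mathbf U^0 .\tag{2}$$
Its size is the number of inequalities of $\mathcal P$ plus the rank of the Hessian of $Q$. This is at most the number of constraints plus variables. In both definitions, $\zeta$ need not describe trajectories.

## III. Lower Bound for the Control Law

### A. Construction of the Plant

Let $\tau(t)=2|t|-1$. On $[-1,1]$, the iterate $\tau^n$ has $2^n$ affine pieces and alternates between $1$ and $-1$ at their endpoints. Fix $\lambda\in[1/8,1]$ and $H\ge4$. For $y\in\mathbb R^3$, define
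$$\Phi(y)=\Big(\tfrac18(2|y[1]|-y[2]),\ \tfrac18y[2],\ \lambda y[3]\Big),$$
and write $\Phi_1$ for the first component.

A *register* is a vector $w=(y,z,s)\in\mathbb W=[-1,1]^7$ with $y,z\in\mathbb R^3$. For registers $w,w'$, let
$$\begin{aligned}
\varphi^0(w,w')&=|y'[1]-z[1]|+|y'[2]-z[2]|+\big(|y'[3]-z[3]|-s\big)_++|s'|,\\
\varphi^1(w,w')&=\Phi_1(y)+\|y'-\Phi(y)\|_1+\|z'-z\|_1,\\
\psi^0(w)&=|y[3]-y[1]|,\qquad \psi^1(w)=\|y-z\|_1 .
\end{aligned}$$
These functions are convex and piecewise affine, with values in $[-1,11]$. For $\varphi^1$, convexity follows from
$$\Phi_1(y)+|y'[1]-\Phi_1(y)|=\max\{y'[1],\,2\Phi_1(y)-y'[1]\}.$$

The state is $x=(g,v,e,w,\bar w)\in\mathbb R^{17}$, where $g$ is a position and $v$ is a speed. The input is $u=(u_v,u_e,u_w)\in\mathbb U=[-31,31]^2\times\mathbb W$, and
$$f(x,u)=(g+u_v,\ u_v,\ u_e,\ u_w,\ w/2).$$
Thus $2\bar w$ is the previous register. The set $\mathbb X$ is defined by $w,2\bar w\in\mathbb W$, $|g+e|\le3H$, and
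$$\varphi^0(2\bar w,w)-30\le v\le30-\varphi^1(2\bar w,w),\qquad \psi^0(w)-30\le e\le30-\psi^1(w).\tag{3}$$
It is a polytope whose number of facets is bounded by an absolute constant.

Take $m=1$ and $p^1=(2H,0,\dots,0)$. With $\tilde x=(v,e,w,\bar w)$, the costs for $i=0,1$ are
$$L^i(x,u)=\|x-p^i\|^2+\|u\|^2,\qquad F^i(x)=5H\big((g+e-2iH)^2+\|\tilde x\|^2\big).$$
As in the simulations of [1], both missions use the same positive definite quadratic forms, centered at their own destinations.

**Lemma 1.** *This instance satisfies Assumptions 1 and 2.*

*Proof.* Assumption 1 is immediate. Put $\xi=g+e$ and use the feedback $u_e=e/2$, $u_v=e/2-\xi/H$, $u_w=0$. On $\mathbb X$ we have $|u_v|\le18$, $|u_e|\le15$, and $\xi^+=(1-1/H)\xi$, so the input and the successor are admissible. Moreover,
$$\frac{F^0(x^+)}{5H}\le\Big(1-\frac2H+\frac3{H^2}\Big)\xi^2+\frac34\|\tilde x\|^2\le\Big(1-\frac1H\Big)(\xi^2+\|\tilde x\|^2).$$
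Hence $F^0$ falls by at least $5(\xi^2+\|\tilde x\|^2)$. Since $g^2\le2\xi^2+2e^2$ and $\|u\|^2\le\frac34e^2+2\xi^2/H^2$, the running cost is at most $4(\xi^2+\|\tilde x\|^2)$. ∎

### B. Optimal Input and Its Consequences

**Theorem 1.** *Let $N\ge2$, $0<\alpha^1\le1/3$, and $0<\nu\le1$. Suppose that*
$$H\ge625N,\qquad \alpha^1H\ge100\,\nu N^3\lambda^{-D}.\tag{4}$$
*For $t\in[-1,1]$, let $x(t)$ be the state with $g=H$, $z=\nu(t,1,0)$, $s=1$, and all other entries zero. Then (1) has a unique solution at $x(t)$, and the $y[3]$ component of its first input is*
$$\theta(t)=\nu(8\lambda)^{-D}\,\tau^D(t).$$

The idea is as follows. The primary path wants to move left as fast as (3) allows, and the branches want to move right. At top speed, a branch applies $\Phi$ to $y$ at every step while holding $z$, and it is penalized at its end unless $y=z$. The primary path must therefore announce in $z$ the result of the branch that is about to leave it. Its own speed limit then makes it pass that result to the next branch as $y$.

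*Proof.* Index the primary nodes by $k=1,\dots,N$ and the branch nodes by $(k,j)$ with $k<j\le N$. We identify $(k,k)$ with $k$. The decision variables are the values $(v,e,w)$ at these $N+D$ nodes. Put $\omega=\alpha^1/(N-1)$. Since $\mathcal J$ is strictly convex, it suffices to find a feasible $\mathbf U^*$ with $\nabla\mathcal J(\mathbf U^*)^\top(\mathbf U-\mathbf U^*)\ge0$ for all feasible $\mathbf U$.

*Step 1: the candidate.* For any plan, denote the $D+1$ vectors
$$y_{1,1},\dots,y_{1,N-1},\quad y_{2,2},\dots,y_{2,N-1},\quad\dots,\quad y_{N-1,N-1},\quad y_N$$
by $a_0,\dots,a_D$. Define
$$a_n^*=\Phi^n(\nu t,\nu,\theta(t))=\big(\nu8^{-n}\tau^n(t),\ \nu8^{-n},\ \lambda^n\theta(t)\big).$$
Note that $a_D^*[3]=a_D^*[1]$. For $k<N$ and $k\le j\le N$, set $y^*_{k,N}=z^*_{k,j}=y^*_{k+1}$. On the primary and branch nodes, respectively, set
$$v_k^*=-30,\quad e_N^*=-30,\qquad v^*_{k,j}=30-\Phi_1(y^*_{k,j-1}),\quad e^*_{k,N}=30.$$
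All remaining variables are zero. Substitution in (3) shows that $\mathbf U^*$ is feasible. Its register entries have magnitude at most $\nu$.

*Step 2: slack controls the deviation.* For feasible $\mathbf U$, (3) gives
$$\begin{aligned}
v_k+30&\ge\varphi^0(w_{k-1},w_k),\qquad e_N+30\ge\psi^0(w_N),\\
30-\Phi_1(y_{k,j-1})-v_{k,j}&\ge\|y_{k,j}-\Phi(y_{k,j-1})\|_1+\|z_{k,j}-z_{k,j-1}\|_1,\\
30-e_{k,N}&\ge\|y_{k,N}-z_{k,N}\|_1 .
\end{aligned}\tag{5}$$
Let $E$ be the sum of all left-hand sides, each of which is nonnegative. Put
$$\epsilon_0=|a_0[1]-\nu t|+|a_0[2]-\nu|,\qquad \epsilon_n=\|a_n-\Phi(a_{n-1})\|_1\quad(n\ge1).$$
Because $(|c|-s)_++|s|\ge|c|$,
$$\sum_{k=1}^N\varphi^0(w_{k-1},w_k)\ge\epsilon_0+\sum_{k=1}^{N-1}\|y_{k+1}-z_k\|_1 .$$
At the end of branch $k$, apply the triangle inequality along
$$\Phi(y_{k,N-1}),\ y_{k,N},\ z_{k,N},\ z_{k,N-1},\ \dots,\ z_{k,k},\ y_{k+1}.\tag{6}$$
Each difference is charged to (5) only once, so $\sum_n\epsilon_n\le E$.

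Let $d_n$ be the $\ell_1$ distance between the first two components of $a_n$ and $a_n^*$. On these components $\Phi$ is $\frac14$-Lipschitz. Hence $d_0=\epsilon_0$ and $d_n\le d_{n-1}/4+\epsilon_n$, which gives
$$\sum_nd_n\le\tfrac43E,\qquad\sum_n|\Phi_1(a_n)-\Phi_1(a_n^*)|\le\tfrac13E.\tag{7}$$

For $d_n'=|a_n[3]-a_n^*[3]|$, we have $d_D'\le\psi^0(w_N)+d_D\le\frac73E$ and $d'_{n-1}\le(d'_n+\epsilon_n)/\lambda$. Therefore $d_n'\le\frac{10}3\lambda^{-D}E$. Every vector in (6) is within $E$ of $y_{k+1}$. Consequently, every entry of every $y$ and $z$, except those of $z_N$, is within $5\lambda^{-D}E$ of its value in $\mathbf U^*$.

*Step 3: the gradient.* Let $\varsigma=1$ for the primary path and $\varsigma=-1$ for a backup path. Writing $\delta_j=v_1+\dots+v_j$ along that path, its cost is
$$\sum_{j<N}\big[(\varsigma H+\delta_j)^2+\|\tilde x_j\|^2+\|u_j\|^2\big]+5H\big[(\varsigma H+\delta_N+e_N)^2+\|\tilde x_N\|^2\big].$$
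Since $|\delta_j|\le31N$, the derivative with respect to any speed, or to the final $e$, differs from $10\varsigma H^2$ by at most
$$2N(H+31N)+62+310H(N+2)\le625NH\le H^2.$$
Thus the derivatives of $\mathcal J$ in the primary variables $v_k,e_N$ are at least $(9\alpha^0-11\alpha^1)H^2\ge7\omega H^2$. Those in the branch variables $v_{k,j},e_{k,N}$ lie in $[-11\omega H^2,-9\omega H^2]$. By the definition of $E$ and (7), these variables contribute at least
$$\omega H^2\big(7E-\tfrac{11}3E\big)=\tfrac{10}3\omega H^2E$$
to $\nabla\mathcal J(\mathbf U^*)^\top(\mathbf U-\mathbf U^*)$.

Every other variable enters $\mathcal J$ only through its own square, with coefficient at most $6H$. The derivative therefore vanishes for the intermediate $e$'s, the $s$'s, and $z_N$. At most $6(N+D)\le4.5N^2$ variables remain, each with derivative at most $12H\nu$ in magnitude. Step 2 and (4) now give
$$\nabla\mathcal J(\mathbf U^*)^\top(\mathbf U-\mathbf U^*)\ge\big(\tfrac{10}3\omega H-270\,\nu N^2\lambda^{-D}\big)HE\ge0.\qquad∎$$

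**Remark 1.** Suppose that $\alpha^1\in[\underline\alpha,1/3]$ with $\underline\alpha>0$. The weight may depend on the state in any way, since $\theta(t)$ does not involve it. Two useful choices satisfy (4):

- With $\lambda=1$, $H=625N$, and $\nu=\underline\alpha/N^2$, all problem data have magnitude $O(N)$. The oscillation of $\theta$ is exponentially small.
- With $\lambda=1/8$, $\nu=1$, and $H=100N^38^D/\underline\alpha$, the distance is exponentially large. Now $\theta=\tau^D$ sweeps its entire admissible range $2^D$ times.

At $x(t)$, the baseline weight of [1] equals $\gamma^1\min(1,\|x(t)\|/\mu)$. Every tuning with $0<\gamma^1\le1/3$ is therefore covered.

Next we use quantifier elimination [19]. Consider a formula with one block of $k$ quantified real variables, at most two free variables, and sign conditions on $s$ real polynomials of degree at most $d\ge2$. It is equivalent to a quantifier-free formula in which the number of polynomials and their degrees are at most $(sd)^{Ck}$, where $C$ is an absolute constant.

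**Theorem 2.** *In the setting of Theorem 1, consider a polynomial program of degree $\Delta$ and size $S$. Suppose that, whenever $|\tau^D(t)|=1$, it has a global minimizer at $x(t)$, and $\zeta_1$ has the sign of $\theta(t)$ at every global minimizer. Then $S\ge cN^2/\ln(2\Delta)$ for an absolute constant $c>0$.*

*Proof.* Add a squared slack to each inequality and sum the squares of the resulting equations and the original ones. Feasibility becomes one equation of degree at most $4\Delta$, in $t$ and at most $S$ further variables.

Let $\mathcal V$ be the set of pairs $(t,c)$ such that some feasible point has objective value $c$. Define $\mathcal V_+$ in the same way with the extra condition $\zeta_1>0$. Both sets have quantifier-free descriptions in which the number and degrees of the polynomials are $(2\Delta)^{O(S)}$. Two further eliminations, of one variable each, give the same bound for
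$$\mathcal T=\{t:\exists c\,[(t,c)\in\mathcal V_+\ \text{and}\ \forall c'\,((t,c')\in\mathcal V\Rightarrow c'\ge c)]\}.$$
Membership in $\mathcal T$ can change only at roots of the nonzero polynomials that describe it. By hypothesis it alternates along $2^D+1$ points. Hence $2^{D}\le(2\Delta)^{O(S)}$. ∎

**Remark 2.** Here (1) is itself a strictly convex quadratic program of size $O(N^2)$. Theorem 2 is therefore tight, and the law has $2^{\Theta(N^2)}$ pieces by [7]. The theorem covers binary variables, through $\zeta^2=\zeta$, and ReLU networks, through complementarity constraints. It also shows that single-horizon polynomial MPC, of bounded degree and bounded size per stage, needs horizon $\Omega(N^2)$ to reproduce this law.

## IV. Lower Bound for the Approximate Cost

Theorem 2 rests on cost differences that are exponentially small relative to the total. In this section we prove a bound that survives an inverse polylogarithmic relative error. We first treat one branch, then many branches together, and finally build the control problem.

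A *term* is a matrix $f(a)g(y)$ with $f,g\ge0$. Expectations are uniform unless stated otherwise.

### A. A Single Branch

Let $r\ge2$, and let $\mathcal A$ be a nonempty family of $r$-subsets of a finite set $\Omega$. For $a\in\mathcal A$ and $Y\subseteq\Omega$, put
$$M(a,Y)=r^{-2}(|a\cap Y|-1)^2\in[0,1].\tag{8}$$
This is a scaled submatrix of the matrix used in [20]. We need an average-case bound of the kind that [16] proves for exact factorizations of a different matrix.

A *sunflower* is a family of sets whose pairwise intersections all equal one set, its core. Any family of more than $r!(s-1)^r$ sets of size $r$ contains a sunflower with $s$ members [21]. The use of sunflowers against monotone computation goes back to Razborov [22].

**Lemma 2.** *Let $\vartheta=2^{-r}r^{-2}$ and $\Gamma\ge2$. Suppose that $\tilde M$ is a sum of $t$ terms with entries at most $\Gamma$, and that $\mathbb E|\tilde M-M|\le\vartheta/8$. Then $t\ge c_r|\mathcal A|/\ln^r(\Gamma|\mathcal A|)$, where $c_r>0$ depends only on $r$.*

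*Proof.* Let $W(a,Y)$ equal $1$ if $|a\cap Y|=0$, equal $-2$ if $|a\cap Y|=1$, and vanish otherwise. Then $\mathbb E_Y[WM]=\vartheta$ in every row. The set $\mathcal A'$ of rows with $\mathbb E_Y|\tilde M-M|\le\vartheta/4$ contains at least half of $\mathcal A$. In these rows $\mathbb E_Y\tilde M\le2$, and
$$\sum_{a\in\mathcal A'}\mathbb E_Y[W\tilde M]\ge\vartheta|\mathcal A|/4.\tag{9}$$

Consider a term $fg$ that does not vanish on $\mathcal A'$, scaled so that $\max_{\mathcal A'}f=1$. Then $g\le\Gamma$ and $\mathbb Eg\le2$. Its contribution to (9) is linear in $f$, so it is at most $\mathbb E_Y[g(Y)\sum_{a\in\mathcal A''}W(a,Y)]$ for some $\mathcal A''\subseteq\mathcal A'$.

Let $s=\lceil5\cdot4^r\ln(\Gamma|\mathcal A|)\rceil$. Remove sunflowers with $s$ members from $\mathcal A''$ until at most $r!s^r$ sets remain. The remaining sets contribute at most $2r!s^r$.

Fix one removed sunflower. If $Y$ meets its core, all its values of $W$ are nonpositive. Conditional on $Y$ missing the core, these values are independent and lie in $[-2,1]$. Each has mean $2^{-d}(1-2d)\le-2^{-r}$, where $d\ge1$ is the number of elements of a member outside the core. By Hoeffding's inequality, their sum is positive with probability at most
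$$\exp(-2s4^{-r}/9)\le1/(\Gamma|\mathcal A|).$$
Each sunflower thus contributes at most $s/|\mathcal A|$, and together they contribute at most $1$. Therefore (9) gives $t(2r!s^r+1)\ge\vartheta|\mathcal A|/4$. ∎

### B. Many Branches

In the next lemma each copy of $M$ has weight $1/B$, while the permitted shift $\eta^2$ can be far larger. The proof adapts the Hellinger-distance method used for set disjointness [23, 24].

**Lemma 3.** *Let $M$ be any finite matrix with entries in $[0,1]$. Adjoin a zero row and a zero column, both labeled $\circ$. Let $0<\eta\le1/2$. Suppose that $T$ terms, indexed by $B$-tuples $\mathbf a$ of rows and $\mathbf y$ of columns, satisfy*
$$\Big|\sum_{l=1}^Tf_l(\mathbf a)g_l(\mathbf y)-\frac1B\sum_{b=1}^BM(a_b,y_b)-c(\mathbf y)\Big|\le\frac{\eta^2}B,\qquad0\le c(\mathbf y)\le\eta^2.\tag{10}$$
*Put $\Lambda=\ln(2BT/\eta^3)$. Then some sum $\tilde M$ of at most $6\Lambda T/(\eta B)$ terms, each with entries at most $2B$, satisfies $\mathbb E|\tilde M-M|\le420\sqrt{\eta\Lambda^3}$ on the original rows and columns.*

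*Proof.* Draw all coordinates of $\mathbf a$ and $\mathbf y$ independently. Each is $\circ$ with probability $1-\eta$ and is otherwise a uniform original index. Let $\bar f_l,\bar g_l$ be the means under this law, and put $w_l=\bar f_l\bar g_l$. By (10),
$$\sum_lw_l\le3\eta^2,\qquad\max f_l\cdot\max g_l\le2.$$

Let $f_{lb}(a)$ be the mean of $f_l$ conditional on $a_b=a$, and define $g_{lb}$ likewise. Condition (10) on $(a_b,y_b)$ and take the mixed difference against $\circ$. The shift $c$ and the other copies cancel, leaving
$$\Big|B\sum_l\big(f_{lb}(a)-f_{lb}(\circ)\big)\big(g_{lb}(y)-g_{lb}(\circ)\big)-M(a,y)\Big|\le4\eta^2.\tag{11}$$
From now on, $a$ and $y$ are uniform original indices.

We have $f_{lb}(\circ)\le2\bar f_l$ and $\mathbb E_af_{lb}(a)\le\bar f_l/\eta$, and similarly for $g_{lb}$. Deleting from (11) all $l$ with $w_l<\eta^3/(BT)$ therefore adds a mean absolute error of at most $4\eta$.

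Fix a remaining $l$. Then $f_l/\bar f_l\le2/w_l\le e^\Lambda$, so the law with density $f_l/\bar f_l$ has relative entropy at most $\Lambda$. Relative entropy with respect to a product law is at least the sum of the marginal relative entropies. It also dominates the squared Hellinger distance. With $h_b=f_{lb}/\bar f_l$, this gives
$$\sum_b\Big[(1-\eta)\big(\sqrt{h_b(\circ)}-1\big)^2+\eta\,\mathbb E_a\big(\sqrt{h_b(a)}-1\big)^2\Big]\le\Lambda.$$
Put $d_{lb}(a)=\sqrt{h_b(a)}-\sqrt{h_b(\circ)}$, and define $e_{lb}(y)$ from $g_l$ in the same way. Then
$$\sum_b\mathbb Ed_{lb}^2\le\Theta,\qquad\sum_b\mathbb Ee_{lb}^2\le\Theta,\qquad\text{where }\Theta=2\Lambda/\eta\ge1.\tag{12}$$

Now $h_b(a)-h_b(\circ)=d_{lb}^2+2\sqrt{h_b(\circ)}\,d_{lb}$, and $2\sqrt{h_b(\circ)}\le3$. Hence the contribution of $l$ to (11) differs from the term $Bw_ld_{lb}^2e_{lb}^2$ by at most
$$Bw_l\big(3d_{lb}^2|e_{lb}|+3|d_{lb}|e_{lb}^2+9|d_{lb}e_{lb}|\big).$$
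By (12) and the Cauchy–Schwarz inequality, the mean of the bracket, summed over $b$, is at most $6\Theta^{3/2}+9\Theta$.

Let $\tilde M_b$ be the sum of the terms $Bw_ld_{lb}^2e_{lb}^2$ over the remaining $l$ with $\mathbb Ed_{lb}^2\ge1$. Each term has entries at most $B\max f_l\max g_l\le2B$. For a fixed $l$, the omitted values of $b$ have $\sum_b\mathbb E[d_{lb}^2e_{lb}^2]\le\Theta$, and $l$ is kept for at most $\Theta$ values of $b$.

On average over $b$, the matrix $\tilde M_b$ therefore has at most $T\Theta/B$ terms. The average error introduced by the last two modifications is at most
$$3\eta^2\cdot16\,\Theta^{3/2}\le136\sqrt{\eta\Lambda^3}.$$
By Markov's inequality, some $b$ is within a factor $3$ of both bounds. Adding the earlier error $4\eta^2+4\eta$ completes the proof. ∎

### C. The Control Problem

**Theorem 3.** *For every integer $q\ge1$ there is an $N_0$ with the following property. Let $N\ge N_0$, $m\ge1$, $0<\varepsilon\le\ln^{-9}(mN)$, and $0<\gamma<1$. Take $\alpha^i=\gamma/m$ for $i\ge1$. There is an instance satisfying Assumptions 1 and 2, with a linear plant of state and input dimension $n\le5q^2(m+N)^{2/q}$, box constraints, and convex piecewise affine costs, for which every $\varepsilon$-formulation has size*
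$$S\ge\frac{\min(mN^2,\ N/\varepsilon)}{\ln^{2q+15}(mN)}.$$

In the instance, the unforced state drifts along a periodic orbit, and each alternative mission charges for fuel and for entering one half-space. A coasting branch thus tests $\Omega(N)$ half-spaces. A primary plan with $B$ maneuvers creates $B$ independent tests of this kind, and Lemma 3 shows that a formulation must pay for nearly all of them.

*Proof.* Constants may depend on $q$, and $N$ is large. Put $r=2q$, $\ell=\ln(mN)$, $\eta=\ell^{-4}$, and $Z=\lfloor\eta^2/(32\varepsilon)\rfloor\ge1$. Choose $m'=\min(m,Z)$ and $B=\min(\lfloor N/2\rfloor,\lfloor Z/m'\rfloor)$. Then
$$\frac{\eta^2}{128}\min(mN,1/\varepsilon)\le m'B\le\frac{\eta^2}{32\varepsilon}.\tag{13}$$

*Step 1: the instance.* Let $\Omega$ be a disjoint union of $r$ parts. For $l\le q$, the size of part $l$ is the largest power of the $l$th prime not exceeding $(N/2)^{1/q}$. The other parts have size $\lfloor(m')^{1/q}\rfloor$. Let $\mathcal A$ consist of the sets with one element in each part, so that $cm'N\le|\mathcal A|\le mN$.

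Let $\Pi$ be the permutation matrix that cycles each of the first $q$ parts and fixes the other elements. By the Chinese remainder theorem, it splits $\mathcal A$ into at most $m'$ orbits, each of length at most $N/2$. Choose $a^1,\dots,a^m\in\mathcal A$ so that each orbit is represented at least $\lfloor m/m'\rfloor$ times.

The state is $x=(g,X)$, with $g$ scalar and $X\in\mathbb R^{\Omega\times\Omega}$, so $n=1+|\Omega|^2$. Set
$$x^+=Ax+u,\qquad A(g,X)=(g,\Pi X\Pi^\top),\qquad\mathbb X=[-1,1]^n,\quad\mathbb U=[-2,2]^n.$$
Let $\chi_a$ be the indicator vector of $a$, and put $h_a(X)=-r^{-2}\chi_a^\top X\chi_a$. This function is $1$-Lipschitz in the entrywise maximum norm. With $p^i=(i/(m+1),0)$ and $\sigma=\gamma\varepsilon/(2N+2)$, define, for $i\ge1$,
$$\begin{aligned}
L^0&=\sigma\|x\|_\infty,&F^0&=2\sigma\|x\|_\infty,\\
L^i&=\|u\|_\infty+(h_{a^i}(X))_++\sigma\|x-p^i\|_\infty,\qquad&F^i&=\sigma\|x-p^i\|_\infty .
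\end{aligned}$$
Assumption 1 is immediate, and Assumption 2 holds with $K=-A$. The initial state is $x_0=(1,0)$.

*Step 2: a family of primary plans.* Put $R=\lfloor N/(2B)\rfloor$ and $b(k)=\min(B,\lceil k/R\rceil)$. For $\mathbf X=(X_1,\dots,X_B)$, consider the primary plan with states
$$x_k=A^k\big((-1)^{b(k)},X_{b(k)}\big),\qquad1\le k\le N.$$
It is affine in $\mathbf X$, and it is feasible exactly when all entries of $\mathbf X$ lie in $[-1,1]$. In that case its input has maximum norm $2$ when $b(k)$ increases and vanishes otherwise. The weighted fuel cost of the shared parts of the backup paths is therefore a constant $G_0\le2\gamma B$, independent of $\mathbf X$.

Consider a branch of mission $i$ that leaves at time $k\le BR\le N/2$, and let $a$ be in the orbit of $a^i$. At some time $j\in[k,N-1]$, the coasting trajectory from $x_k$ has $h_{a^i}$ equal to $h_a(X_{b(k)})$. The actual branch deviates from coasting by at most the fuel it has used. Its cost is thus at least $h_a(X_{b(k)})$.

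Put $h_\circ=0$ and take any $\mathbf a\in(\mathcal A\cup\{\circ\})^B$. For each $b$ with $a_b\ne\circ$, apply the preceding bound to $R$ abort times and $\lfloor m/m'\rfloor$ missions. All other costs are nonnegative, so
$$G(\mathbf X)\ge G_0+\frac\kappa B\sum_bh_{a_b}(X_b),\qquad\kappa=\frac{\gamma\lfloor m/m'\rfloor RB}{m(N-1)}\ge\frac\gamma{8m'}.\tag{14}$$

For $Y\subseteq\Omega$, let $X^Y=(\chi_Y-\mathbf 1/r)(\chi_Y-\mathbf 1/r)^\top$, and let $X^\circ=0$. These matrices are positive semidefinite with entries in $[-1,1]$, and $h_a(X^Y)=-M(a,Y)$ for the matrix (8).

For a $B$-tuple $\mathbf y$ of such labels, let $\mathbf X^{\mathbf y}$ be the corresponding plan. If all branches coast, every predicted $X$ is positive semidefinite and no half-space penalty is paid. The terms with coefficient $\sigma$ add up to at most $\gamma\varepsilon$, so $G(\mathbf X^{\mathbf y})\le G_0+\gamma\varepsilon$. For any $\varepsilon$-formulation, (2), (13), and (14) now give
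$$0\le c(\mathbf y):=\frac{\hat G(\mathbf X^{\mathbf y})-G_0}\kappa\le\frac{4\gamma\varepsilon B}\kappa\le\eta^2.$$

*Step 3: factorization.* We follow the duality argument of [14, 15], adding a quadratic part. Clearly $S\ge1$, and we may assume $S\le mN^2$. Restrict the formulation to the plans of Step 2, with variables $\xi=(\mathbf X,\zeta)$. This does not increase its size. By (2) and (14), the function
$$Q_{\mathbf a}(\xi)=\frac{Q(\xi)-G_0}\kappa-\frac1B\sum_bh_{a_b}(X_b)$$
is nonnegative on the restricted polyhedron.

A quadratic that is bounded below on a nonempty polyhedron attains its minimum [25]. Let $\xi_{\mathbf a}$ minimize $Q_{\mathbf a}$, and let $\xi^{\mathbf y}$ attain $\hat G(\mathbf X^{\mathbf y})$. Write $s_j$ for the inequality slacks and $\|C\xi\|^2$ for the quadratic part common to all $Q_{\mathbf a}$. Taylor expansion at $\xi_{\mathbf a}$ and the Karush–Kuhn–Tucker conditions give multipliers $\lambda_{\mathbf aj}\ge0$ with
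$$\frac1B\sum_bM(a_b,y_b)+c(\mathbf y)=Q_{\mathbf a}(\xi^{\mathbf y})=Q_{\mathbf a}(\xi_{\mathbf a})+\sum_j\lambda_{\mathbf aj}s_j(\xi^{\mathbf y})+\|C\xi_{\mathbf a}-C\xi^{\mathbf y}\|^2.\tag{15}$$

The first two parts on the right form at most $S+1$ terms. The last is a sum of at most $S$ squares $(v_{\mathbf a}-v'_{\mathbf y})^2$. Each square is at most $2$ for all $\mathbf a,\mathbf y$, because the left side of (15) is. After a common translation, each square therefore has the form $9(t_{\mathbf a}-t'_{\mathbf y})^2$ with $t_{\mathbf a},t'_{\mathbf y}\in[-1,1]$.

In the spirit of [9, 11], iterate the folding identity
$$(t-t')^2=4t_+t'_-+4t_-t'_++\tfrac14\big(\tau(t)-\tau(t')\big)^2,$$
where $t_\pm=\max(\pm t,0)$. After $d$ iterations, each square is a sum of $2d$ terms and a remainder of at most $36\cdot4^{-d}$. Some $d=O(\ell)$ makes the total remainder at most $\eta^2/B$. Thus (10) holds with $T=O(\ell S)$.

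*Step 4: conclusion.* In Lemma 3 we have $\Lambda=O(\ell)$, so its error is $O(\ell^{-1/2})$. This is at most $\vartheta/8$ for large $N$. Lemma 2 with $\Gamma=2B$ then gives
$$\frac{6\Lambda T}{\eta B}\ge\frac{c\,m'N}{\ell^r}.$$
Together with (13), this yields $S\ge c\,\ell^{-(r+14)}\min(mN^2,N/\varepsilon)$. One more factor of $\ell$ absorbs the constant. ∎

## V. Thinned Multi-horizon Formulation

The dependence on $\varepsilon$ in Theorem 3 is matched by an elementary scheme that keeps only geometrically spaced abort times. It is Birgé's approximation of a monotone sequence [26], applied to the branch costs.

**Theorem 4.** *For arbitrary dynamics, nonnegative costs, and $0<\varepsilon\le1$, one can delete branches from (1) and reweight the others so that at most $4mN/\varepsilon$ virtual inputs remain, and the resulting cost of every primary plan lies between $G$ and $(1+\varepsilon)G$.*

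*Proof.* Fix a feasible primary plan and a mission. Let $C_d$ be the least cost of a backup path that aborts with $d$ steps remaining. A longer branch can imitate a shorter one by first following the primary plan, so $C_d$ is nonincreasing in $d$.

Keep the lengths $\lceil(1+\varepsilon)^l\rceil\le N-1$, for $l=0,1,\dots$. Their sum is at most $2N(1+\varepsilon)/\varepsilon\le4N/\varepsilon$. Move the weight of each length $d$ to the largest kept length $d^-\le d$, which satisfies $d<(1+\varepsilon)d^-$. We claim that
$$\sum_dC_d\le\sum_dC_{d^-}\le(1+\varepsilon)\sum_dC_d.$$
The first inequality is monotonicity. The second holds for each sequence $C_d=\mathbf 1[d\le s]$ with $1\le s\le N-1$, since $d^-\le s$ implies $d<(1+\varepsilon)s$. Every nonnegative nonincreasing sequence is a nonnegative combination of these. Summing over the missions completes the proof. ∎

For the instances of Theorem 3, each node needs $O(n)$ linear inequalities. The smaller of (1) and its thinned version is thus an $\varepsilon$-formulation of size $O(nmN\min(N,1/\varepsilon))$. This matches Theorem 3 up to a factor $O(n\ln^{2q+15}(mN))$ when $m=1$, and for every $m$ when $\varepsilon\le1/(mN)$.

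## VI. Illustrative Examples

### A. Two Branches in Series

Take $N=3$, so that $D=3$, and use the second choice in Remark 1 with $t=0.3$. The iterates of $\tau$ are $-0.4$, $-0.2$, and $-0.6$. The optimal registers are as follows.

| Node | $y$ | $z$ |
|---|---|---|
| Primary 1 | $(0.3,\,1,\,-0.6)$ | $(-0.2,\,1,\,-0.6)/64$ |
| Branch (1,2) | $(-0.4,\,1,\,-0.6)/8$ | $(-0.2,\,1,\,-0.6)/64$ |
| Branch (1,3) | $(-0.2,\,1,\,-0.6)/64$ | $(-0.2,\,1,\,-0.6)/64$ |
| Primary 2 | $(-0.2,\,1,\,-0.6)/64$ | $(-0.6,\,1,\,-0.6)/512$ |
| Branch (2,3) | $(-0.6,\,1,\,-0.6)/512$ | $(-0.6,\,1,\,-0.6)/512$ |
| Primary 3 | $(-0.6,\,1,\,-0.6)/512$ | $0$ |

The first input already contains $\tau^3(0.3)=-0.6$, which is confirmed only after both branches have been traversed. At the horizon $N=10$ used in [1], the construction gives at least $2^{45}$ affine pieces.

### B. Collapse without Constraints

The constraints are essential in Theorem 1. Suppose that the plant is linear and unconstrained, and that all missions use the same positive definite quadratic costs, centered at their destinations. Then $J^i(x_0,\mathbf V)=J(\mathbf V,p^i)$, where $\nabla_{\mathbf V}J$ is affine in $(\mathbf V,p)$.

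Adding one common perturbation to every path preserves the shared inputs. At the optimum, the weighted mean of the path gradients therefore vanishes. The weighted mean of the paths then minimizes $J(\cdot,\bar p)$, where $\bar p=\sum_i\alpha^ip^i$. All paths have the same first input, so the control law equals that of single-horizon MPC aimed at $\bar p$. This is an instance of certainty equivalence [27].

## VII. Conclusion

In the worst case, the quadratic size of backup plan constrained MPC cannot be removed by a bounded-degree polynomial reformulation of its control law, even in fixed dimension with quadratic costs. For one alternative mission and piecewise affine costs, convex quadratic formulations of the plan cost at accuracy $\varepsilon\le\ln^{-9}N$ have worst-case size $N\min(N,1/\varepsilon)$, up to the plant dimension and logarithms.

These bounds concern the size of formulations on specially built instances, and they do not bound the running time of arbitrary algorithms. We leave open whether Theorem 3 holds in fixed dimension or with quadratic costs, and what the correct dependence on $m$ is when $\varepsilon>1/(mN)$.
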